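\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Jr}{\hat{J}_{\rho}}

\title{\LARGE \bf A Short Proof that Guidance Stabilizes\\
Policy Gradients in Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-agent policy gradient (MA-PG) methods can be repelled by the Nash
equilibria of a linear quadratic (LQ) game. Li, Qu, Choi, Sojoudi and
Tomlin showed that a large penalty for deviating from any stabilizing
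guide produces an equilibrium at which MA-PG is locally stable, and they
bounded its bias. We give a simpler, self-contained proof of their
result. Its stability part rests on two observations. Near the guide,
the penalty makes the game monotone. Away from the guide, the penalty paid
at the first time step already exceeds the entire cost of following the
guide. One contraction then yields existence, local uniqueness and
exponential stability, with no gradient formula, value matrix or optimal
control theory. An example shows that stability can fail at equilibria far
from the guide, however large the penalty.
\end{abstract}

\section{Introduction}

LQ games are the basic test case for learning among agents who share a
dynamical system and have different objectives. Even in these games,
simultaneous policy gradient updates may move away from a Nash
equilibrium \cite{mazumdar}. Li et al.\ \cite{li} address this by charging
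each agent, with weight $\rho$, for departing from a stabilizing policy
$\check K$, the guide. Their main theoretical result
\cite[Prop.~1]{li} says that for large $\rho$ the guided game has a locally
stable Nash equilibrium, and it bounds the resulting bias.

The costs are nonconvex, so a stationary point is not automatically an
equilibrium. The proof in \cite{li} finds a stationary point by the
implicit function theorem, converts each agent's problem into a linear
quadratic regulator (LQR) problem, and uses the theorem that stationary
gains of such problems are globally optimal. A separate argument, through
value matrices and stationarity equations, draws the equilibria toward
the guide. This leads to a question: \emph{how much of this theory is
needed once the penalty is large?}

For stability, none of it is. All gains outside a small ball are strictly
worse than the guide, and inside that ball each agent's cost is convex. The
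first fact both confines the equilibria and makes local optimality global.
This paper contributes the following.

\begin{enumerate}
\item We prove all three parts of \cite[Prop.~1]{li} from calculus,
linear algebra and Banach's fixed point theorem.
\item The same argument gives uniqueness in any closed ball of stabilizing
policies centered at the guide, and a convergence rate independent of
$\rho$.
\item We show by example that restricting attention to equilibria near
the guide, as the proof in \cite{li} does, is necessary.
\end{enumerate}

\section{Related works}

\noindent\textbf{Policy gradients in LQ problems.}
Fazel et al.\ \cite{fazel} computed the LQR policy gradient and proved
that stationary gains are optimal. Mazumdar et al.\ \cite{mazumdar} deduced
that stationary points of LQ games are Nash equilibria. Th\"ommes et al.\
\cite{thommes} recently gave a direct proof of this by subtracting Lyapunov
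equations. They also computed the game Jacobian and showed that local
monotonicity at a given equilibrium implies its stability. Our proof does
not use the implication from stationarity to equilibrium for LQ games. We
rederive the gradient formula for the bias bound, and we obtain smoothness
from Cramer's rule, as in \cite{bu}.

\noindent\textbf{Stabilization by regularization.}
In finite-horizon games, enough system noise \cite{hambly} or entropy
regularization \cite{zaman} makes policy optimization converge. For guidance
over an infinite horizon, the only earlier proof we know is that of
\cite{li}. We keep three of its ideas: comparison with a unilateral switch to
the guide, dominance of the penalty's Jacobian, and the subtraction that
gives the bias bound.

\noindent\textbf{Monotone games and proximal terms.}
Deriving uniqueness and stability from a positive definite symmetrized
Jacobian goes back to Rosen \cite{rosen}; see \cite{libasar} for contraction
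arguments in convex games. The projected gradient contraction used below
is standard for strongly monotone variational inequalities
\cite[Ch.~12]{facchinei}. It is also classical that a large quadratic
penalty localizes and convexifies a minimization problem
\cite{bertsekas,poliquin}. What we add is the observation that these devices,
with a bound on the first stage cost, replace the LQR theory in \cite{li}.

\section{Background: non-cooperative LQ games}

\subsection{Problem settings}

Agents $i\in[N]:=\{1,\dots,N\}$ control the system
$x_{t+1}=Ax_t+\sum_i B^iu_t^i$ in $\mathbb R^n$ from a random state $x_0$.
As in \cite{li,mazumdar}, agent $i$ chooses a gain
$K^i\in\mathbb R^{m_i\times n}$ and plays $u^i_t=-K^ix_t$. Write
$K=[K^i]_{i=1}^N$, write $K^{-i}$ for the gains of the other agents, and put
$\bar A_K:=A-\sum_iB^iK^i$. The stabilizing policies, those for which
$\bar A_K$ has spectral radius below one, form an open set $\cK$. The cost
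of agent $i$ is
\begin{equation*}
J^i(K):=\mathbb E\sum_{t=0}^\infty
x_t^\top\big(Q^i+K^{i\top}R^iK^i\big)x_t\in[0,\infty].
\end{equation*}

\begin{assumption}\label{as}
$Q^i\succ0$ and $R^i\succ0$ for all $i$, the set $\cK$ is nonempty, and
$\Sigma_0:=\mathbb E[x_0x_0^\top]\succ0$.
\end{assumption}

The \emph{pseudo-gradient} is $w:=[\nabla_{K^i}J^i]_{i=1}^N$. In Jacobians,
each $K^i$ is identified with the vector $\vect K^i$ of its stacked
columns, so the Euclidean norm is $\|\cdot\|_F$.

\subsection{Guided linear quadratic games}\label{sec:guided}

Fix a guide $\check K\in\cK$ and a weight $\rho\ge0$. With
$\Delta^i:=K^i-\check K^i$, the guided cost is
\begin{equation*}
\Jr^i:=J^i+\rho\,G^i,\quad
G^i(K):=\mathbb E\sum_{t=0}^\infty x_t^\top\Delta^{i\top}R^i\Delta^ix_t .
\end{equation*}
A policy $K\in\cK$ is a \emph{Nash equilibrium} if
$\Jr^i(K)\le\Jr^i(L,K^{-i})$ for all $i$ and all
$L\in\mathbb R^{m_i\times n}$. The unguided game is the case $\rho=0$.
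Let $g:=[\nabla_{K^i}G^i]_{i=1}^N$ and $\Gamma:=\nabla g$. The guided
pseudo-gradient, its Jacobian, and the MA-PG update with step size
$\eta>0$ are
\begin{gather*}
\hat w:=w+\rho g,\qquad H:=\nabla w+\rho\,\Gamma,\\
T(K):=K-\eta\,\hat w(K).
\end{gather*}

For $K\in\cK$, summing the series gives
\begin{equation}\label{eq:traces}
\Jr^i(K)=\tr(\hat P^i_K\Sigma_0),\quad
G^i(K)=\tr(\Delta^{i\top}R^i\Delta^i\Sigma_K),
\end{equation}
where $\Sigma_K:=\mathbb E\sum_tx_tx_t^\top\succeq\Sigma_0$ and the value
matrix $\hat P_K^i$ solve
\begin{align}
\Sigma_K&=\bar A_K\Sigma_K\bar A_K^\top+\Sigma_0,\nonumber\\
\hat P^i_K&=\bar A_K^\top\hat P^i_K\bar A_K+Q^i+K^{i\top}R^iK^i
+\rho\Delta^{i\top}R^i\Delta^i.\label{eq:P}
\end{align}
We write $P_K^i$ for $\hat P_K^i$ when $\rho=0$. These are linear systems with
coefficient matrix $I-\bar A_K\otimes\bar A_K$ or its transpose, which is
invertible on $\cK$. By Cramer's rule, $\Sigma_K$, $\hat P^i_K$, $J^i$ and
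$G^i$ are therefore smooth on $\cK$.

\section{Analysis: Stability and bias under guidance}

The following is \cite[Prop.~1]{li} with its quantifiers written out and
with uniqueness added.

\begin{proposition}\label{prop}
Suppose Assumption~\ref{as} holds and $\check K\in\cK$. In items 1 and 3,
let $K^*$ be a Nash equilibrium of the unguided game.
\begin{enumerate}
\item The map $w$ is locally Lipschitz on $\cK$. For some $r>0$ and
$\lambda_{\min}\in\mathbb R$, every eigenvalue of $\nabla w(K)$ has real
part at least $\lambda_{\min}$ whenever $K\in\cK$ and
$\|K-K^*\|_2^2\le r$.

\item At the guide,
\begin{equation}\label{eq:Gamma}
\Gamma(\check K)=2\diag\big(\Sigma_{\check K}\otimes R^i\big)_{i=1}^N
\succ0 .
\end{equation}
Let $\cB\subset\cK$ be any closed Frobenius ball of positive radius
centered at $\check K$. For all large $\rho$, the guided game has exactly
one Nash equilibrium $\hat K^*$ in $\cB$. Every eigenvalue of
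$\nabla w(\hat K^*)+\rho\,\Gamma(\hat K^*)$ has positive real part, and
for small $\eta$, MA-PG converges exponentially to $\hat K^*$ from a
neighborhood of it. Moreover, $\hat K^*\to\check K$ as $\rho\to\infty$.

\item For every $\rho\ge0$, every Nash equilibrium $\hat K^*$ of the
guided game, and every $i$,
\begin{align}
&\Big\|\hat K^{i*}-\frac{\rho\check K^i+K^{i*}}{1+\rho}\Big\|_2
\label{eq:bias}\\
&\le\frac{\|(R^i)^{-1}\|_2\|B^{i\top}\|_2}{1+\rho}
\big\|\hat P^i_{\hat K^*}\bar A_{\hat K^*}-P^i_{K^*}\bar A_{K^*}\big\|_2 .
\nonumber
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
The complete argument is in the Appendix.
\end{proof}

The ball $\cB$ appears in the proof in \cite{li}, although not in the
statement there. It only specifies which equilibrium is meant; the agents'
deviations are unrestricted. Section~\ref{sec:example} shows that some
such specification is needed.

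Item 2 carries the difficulty. Its proof has three steps.
\begin{enumerate}
\item A gain farther than a constant times $\rho^{-1/2}$ from
$\check K^i$ is strictly worse than $\check K^i$
(Lemma~\ref{lem:far}).
\item On a fixed product $\cX$ of small balls around the gains
$\check K^i$, we have $H+H^\top\succ0$ (Lemma~\ref{lem:near}).
\item The MA-PG update, projected onto $\cX$, is thus a contraction. Its
fixed point is optimal for each agent within $\cX$ by step 2, and against
all other gains by step 1.
\end{enumerate}

\begin{remark}[Comparing with the original proof]
Besides the Jacobian limit, which we retain, item 2 is proved in \cite{li}
from (a) the stationarity equations, (b) a bound on the value matrices
uniform in $\rho$, (c) a change of variables to an LQR problem, (d) global
optimality of stationary LQR gains, (e) the implicit function theorem, and
(f) the principle of linearized stability. The argument of \cite{thommes}
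shortens (d) within this route. Here Lemma~\ref{lem:far} and convexity on
$\cX$ replace (a)--(d), and one contraction replaces (e) and (f). Indeed, our
proof of item 2 uses nothing about $J^i$ except that it is nonnegative, and
$C^2$ on $\cK$. Items 1 and 3 are routine, and we prove them essentially as
in \cite{li}, supplying the facts cited there.
\end{remark}

\begin{remark}[A rate independent of $\rho$]
The proof of Lemma~\ref{lem:near} gives constants $\mu,\ell>0$ such that
$H+H^\top\succeq2\mu\rho I$ and $\|H\|_2\le\ell\rho$ on $\cX$ for all
large $\rho$. By \eqref{eq:contract}, the step size $\eta=\mu/(\ell^2\rho)$
gives the contraction factor $(1-\mu^2/\ell^2)^{1/2}$. Since
$\hat K^*\to\check K$, for large $\rho$ some ball centered at $\hat K^*$
contains $\check K$ and lies in $\cX$. Hence MA-PG started at the guide
remains stabilizing and converges at this rate.
\end{remark}

\section{Example}\label{sec:example}

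Item 2 does not extend to all equilibria of the guided game. In the
Appendix we give a game with two agents and two states that satisfies
Assumption~\ref{as}, with guide $\check K=0$. For every large $\rho$ it has
a further Nash equilibrium, close to $K^1=[\tfrac12,0]$,
$K^2=[0,-\tfrac12]$, at which $H$ has two eigenvalues with negative real
part. The example plays no role in the proof of Proposition~\ref{prop}.

\section{Conclusion}

The stabilizing effect of strong guidance follows from two properties of
the penalty: its curvature at the guide and its quadratic growth away from
the guide. Together they reduce the guided game to a monotone game on a
compact convex set.

Like the original proof, ours needs $\rho$ to be large. It does not explain
why very small weights suffice in the numerical study of \cite{li}, and
finding the smallest stabilizing weight is a natural next problem.

\section{Appendix}

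Fix a ball $\cB$ as in Proposition~\ref{prop}.

\begin{lemma}\label{lem:far}
There is a constant $C$ such that, for all $\rho>0$, $i\in[N]$ and
$K\in\cB$, every gain $L$ with $\|L-\check K^i\|_F^2>C/\rho$ satisfies
$\Jr^i(L,K^{-i})>\Jr^i(\check K^i,K^{-i})$.
\end{lemma}
\begin{proof}
Let $M:=\max_i\max_{\cB}J^i$ and
$c:=\sigma_{\min}(\Sigma_0)\min_i\sigma_{\min}(R^i)>0$, where
$\sigma_{\min}$ is the least singular value. Put $C:=M/c$. All stage costs
are nonnegative, so keeping only the penalty at $t=0$ gives
\begin{equation*}
\Jr^i(L,K^{-i})\ge\rho c\|L-\check K^i\|_F^2>M,
\end{equation*}
whether or not $(L,K^{-i})$ is stabilizing. The policy
$(\check K^i,K^{-i})$ lies in $\cB$ and carries no penalty for agent $i$,
so it costs that agent at most $M$.
\end{proof}

\begin{lemma}\label{lem:near}
Formula \eqref{eq:Gamma} holds. For some $\delta>0$, the product $\cX$ of the
balls $\cX^i:=\{L:\|L-\check K^i\|_F\le\delta\}$ lies in $\cB$, and
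$H+H^\top\succ0$ on $\cX$ for all large $\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq:traces}, the second-order Taylor polynomial of $G^i$ at
$\check K$ is
\begin{equation*}
\tr(\Delta^{i\top}R^i\Delta^i\Sigma_{\check K})
=(\vect\Delta^i)^\top(\Sigma_{\check K}\otimes R^i)\vect\Delta^i .
\end{equation*}
The $(i,j)$ block of $\Gamma$ is $\nabla_{K^j}\nabla_{K^i}G^i$, so
\eqref{eq:Gamma} follows. By continuity, $\Gamma+\Gamma^\top\succ0$ on
$\cX\subset\cB$ for small $\delta$. The claim follows because
$H/\rho=\Gamma+\nabla w/\rho$ tends to $\Gamma$ uniformly on the compact
set $\cX$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\textbf{1)} By Section~\ref{sec:guided}, $w$ is smooth on the open set
$\cK$, hence locally Lipschitz. For small $r$, the compact ball
$\|K-K^*\|_2^2\le r$ lies in $\cK$. Take $-\lambda_{\min}$ to be the maximum
of $\|\nabla w\|_2$ on it.

\textbf{2)} Take $\rho>C/\delta^2$ large enough for Lemma~\ref{lem:near}.
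Since $\cX$ is compact and
\begin{equation}\label{eq:contract}
(I-\eta H)^\top(I-\eta H)=I-\eta(H+H^\top)+\eta^2H^\top H,
\end{equation}
for each small $\eta$ there is $q<1$ with
$\|\nabla T\|_2=\|I-\eta H\|_2\le q$ on $\cX$. Thus $T$ is $q$-Lipschitz on
the convex set $\cX$. The Euclidean projection $\Pi$ onto $\cX$ is
nonexpansive, so by Banach's theorem $\Pi\circ T$ has a unique fixed point
$\hat K^*\in\cX$.

\emph{Existence.} Since $\Pi$ acts on each agent's gain separately, the
fixed point equation says that
\begin{equation*}
\big\langle\nabla_{K^i}\Jr^i(\hat K^*),\,L-\hat K^{i*}\big\rangle\ge0
\quad\text{for all }L\in\cX^i .
\end{equation*}
The function $\Jr^i(\cdot,\hat K^{-i*})$ is convex on $\cX^i$, because its
Hessian is a diagonal block of $H$. Hence $\hat K^{i*}$ minimizes it over
$\cX^i$. By Lemma~\ref{lem:far}, every gain outside $\cX^i$ is worse than
$\check K^i\in\cX^i$. So $\hat K^*$ is a Nash equilibrium.

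\emph{Uniqueness.} Let $K\in\cB$ be any Nash equilibrium.
Lemma~\ref{lem:far} gives $\|K^i-\check K^i\|_F^2\le C/\rho<\delta^2$ for all
$i$, so $K$ is interior to $\cX$. Each agent is at a minimum, so
$\hat w(K)=0$ and $T(K)=K$. Therefore $K=\hat K^*$. In particular,
$\hat K^*$ is an interior fixed point of $T$, does not depend on $\eta$,
and tends to $\check K$ as $\rho\to\infty$.

\emph{Stability.} On any ball in $\cX$ centered at $\hat K^*$, the map $T$
multiplies the distance to $\hat K^*$ by at most $q$. This gives exponential
convergence. Finally, if $H(\hat K^*)v=\lambda v$ for a complex unit vector
$v$, then
$2\operatorname{Re}\lambda=\bar v^\top\big(H(\hat K^*)+H(\hat K^*)^\top\big)v>0$.

\textbf{3)} For $K\in\cK$, put
$E^i:=R^iK^i+\rho R^i\Delta^i-B^{i\top}\hat P^i_K\bar A_K$. By
\eqref{eq:P}, the derivative $P'$ of $\hat P_K^i$ with respect to $K^i$ in
a direction $D$ satisfies
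\begin{equation*}
P'=\bar A_K^\top P'\bar A_K+D^\top E^i+E^{i\top}D .
\end{equation*}
Iterating gives $\tr(P'\Sigma_0)=2\tr(D^\top E^i\Sigma_K)$, that is,
\begin{equation}\label{eq:grad}
\nabla_{K^i}\Jr^i=2E^i\Sigma_K .
\end{equation}
As $\Sigma_K\succ0$, we have $E^i=0$ at every Nash equilibrium. Apply this
to $\hat K^*$ with weight $\rho$ and to $K^*$ with weight $0$, and subtract:
\begin{multline*}
R^i\big((1+\rho)\hat K^{i*}-\rho\check K^i-K^{i*}\big)\\
=B^{i\top}\big(\hat P^i_{\hat K^*}\bar A_{\hat K^*}
-P^i_{K^*}\bar A_{K^*}\big).
\end{multline*}
Multiplying by $(R^i)^{-1}/(1+\rho)$ and taking norms yields
\eqref{eq:bias}.
\end{proof}

\subsection{Details of the example in Section~\ref{sec:example}}

\noindent\textbf{Model.} Let $\Sigma_0=I$ and
\begin{equation*}
A=\begin{bmatrix}2&-2\\2&-2\end{bmatrix},\quad
B^1=\begin{bmatrix}3\\4\end{bmatrix},\quad
B^2=\begin{bmatrix}4\\3\end{bmatrix}.
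\end{equation*}
The guide $\check K=0$ is stabilizing because $A^2=0$.

\noindent\textbf{Costs.} Let $Q^i=I$ and $R^i=1$. The guided game is then an
ordinary LQ game with control weights $1+\rho$. Put
$\varepsilon:=1/(1+\rho)$. By \eqref{eq:grad},
$\varepsilon\hat w=[2F^i\Sigma_K]_{i=1}^2$, where
\begin{align*}
F^i&=K^i-B^{i\top}S^i\bar A_K,\\
S^i&=\bar A_K^\top S^i\bar A_K+\varepsilon I+K^{i\top}K^i .
\end{align*}
These equations define smooth functions of
$(K,\varepsilon)\in\cK\times\mathbb R$.

\noindent\textbf{Equilibrium.} At $\varepsilon=0$, $K^1=[\tfrac12,0]$ and
$K^2=[0,-\tfrac12]$, we have $\bar A_K=\diag(\tfrac12,-\tfrac12)$,
$\Sigma_K=\tfrac43I$, $S^1=\diag(\tfrac13,0)$, $S^2=\diag(0,\tfrac13)$, and
$F^1=F^2=0$. Vary the gains by $dK^1=[a_1,a_2]$ and $dK^2=[b_1,b_2]$. Then
$dS^i-\bar A_K^\top dS^i\bar A_K=-Z^i-Z^{i\top}$, where
$Z^i=(B^jdK^j)^\top S^i\bar A_K$ and $j\ne i$. Solving gives
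\begin{equation*}
dS^1=-\tfrac8{45}\begin{bmatrix}10b_1&3b_2\\3b_2&0\end{bmatrix},\quad
dS^2=\tfrac8{45}\begin{bmatrix}0&3a_1\\3a_1&10a_2\end{bmatrix}.
\end{equation*}
Since $dF^i=4(dK^1+dK^2)-B^{i\top}dS^i\bar A_K$, the Jacobian of
$[2F^i\Sigma_K]_{i=1}^2$ with respect to $K$ is
\begin{equation*}
\frac{32}{45}\begin{bmatrix}15I&U\\V&15I\end{bmatrix},\quad
U=\begin{bmatrix}25&4\\0&12\end{bmatrix},\
V=\begin{bmatrix}12&0\\4&25\end{bmatrix}.
\end{equation*}
Its eigenvalues are $\tfrac{32}{45}(15\pm\sqrt\nu)$, where $\nu$ runs over
the eigenvalues $308\pm16\sqrt{19}$ of $UV$. Both values of $\nu$ exceed
$15^2$, so the Jacobian has two positive and two negative eigenvalues.

By the implicit function theorem, for all large $\rho$ there is a nearby
stabilizing zero of $\hat w$, and by continuity $H$ has two eigenvalues with
negative real part there. In an ordinary LQ game satisfying
Assumption~\ref{as}, every stabilizing zero of the pseudo-gradient is a
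Nash equilibrium \cite[Thm.~3]{mazumdar}. This result, which we use only
for the example, shows that the zero is the equilibrium claimed in
Section~\ref{sec:example}.

\end{document}
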